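\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}[thm]{Assumption}
\newtheorem*{prob1}{Problem $(\mathcal{C}_{c})$}
\newtheorem*{prob2}{Problem $(\mathcal{I}_N)$}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}

\title{\Large\bf Inverse stochastic optimal control with arbitrary control sets:
uniqueness and sharp stability exponents for the penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

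\begin{abstract}
We consider the recovery of the control penalty in a finite horizon problem for a diffusion with known dynamics and
state costs. The control set is any Borel set, and the diffusion coefficient may be controlled and degenerate.
Suppose that the initial state is constant and that the data are $C^1$ in time and state, with standard growth bounds.
We prove that one optimal control determines an arbitrary nonnegative Borel penalty, along that control,
up to an additive constant. In particular, the weight $\theta$ of the penalty $\theta|u|^2$ is unique unless the
optimal control has constant modulus, and this exception cannot be removed.
Outside the exception, $\theta$ is determined continuously by one number, the mean energy of the control.
If the gradients of the data are $\alpha$-H\"older and the optimal control has a moment of order $2+\alpha$,
the local stability exponents are $\alpha$ in the energy and $\alpha/(1+\alpha)$ in the suboptimality of the
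observed control. Both are sharp. Under the same regularity we prove a stability estimate for general penalties.
We also give a formula for $\theta$ that does not involve the value function.
\end{abstract}

\section{Introduction}\label{sec:1}

An {\it inverse optimal control problem} starts from behavior that is believed to be optimal and asks for the criterion
behind it. The subject goes back to Kalman \cite{kal}, who treated linear regulators.
For Markov decision processes it was taken up by Ng and Russell \cite{ng-rus} and by Abbeel and Ng \cite{abb-ng},
and Cao, Cohen and Szpruch \cite{cao} describe the rewards compatible with an entropy regularized policy.
In discrete time, Molloy, Ford and Perez \cite{mol} allow for control constraints, and
Wang, Zhang and Ringh \cite{wan} construct consistent estimators for nonlinear stochastic systems.
For deterministic linear dynamics with convex costs, Yu and Wang \cite{yu-wan} derive local identifiability and
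Lipschitz stability from an injectivity or quadratic growth hypothesis.

Our starting point is the work of Nakano \cite{nak} on controlled diffusions with the criterion
\[
 \E\left[g(X(T))+\int_0^T\left(f(t,X(t))+\theta|u(t)|^2\right)dt\right],
\]
in which only $\theta>0$ is unknown. He proves that an optimal control $u^*$ determines $\theta$, and that
$L^2$-convergence of optimal controls implies convergence of the weights.
Apart from the linear quadratic case, he assumes a constant initial state, a compact control set $U$, and data of
class $C^2$ in the state. His proofs differentiate the Hamiltonian with respect to the control, so $u^*$ has to visit
$\mathrm{int}(U)\setminus\{0\}$. Finite control sets and bang-bang controls are thus left out, and no rate is obtained.
The later papers \cite{nak-sch,nak-path} minimize the suboptimality gap over classes of costs and establish existence
and duality. They leave general uniqueness open and refer to \cite{nak} for it.
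In \cite{nak-gal} the penalty is fixed and a drift potential is estimated.
As far as we know, the theorems of \cite{nak} are still the most general ones on the well-posedness of this problem.

We first settle uniqueness for an {\it arbitrary} Borel penalty $c(u)\ge 0$ and an {\it arbitrary} Borel set $U$.
To describe the results, let the initial state be constant and let the data be $C^1$ in $(t,x)$, with the growth bounds of
Assumptions \ref{as:x} and \ref{as:t}. Only measurability in $u$ is needed. Theorem \ref{thm:uniq} states that
if $u^*$ is optimal for two penalties $c_1$ and $c_2$, then
\[
 c_1(u^*(t))-c_2(u^*(t))\ \text{ is constant},\quad dt\times d\PP\text{-a.e.}
\]
Thus $\theta$ is unique whenever $|u^*|$ is not constant. Conversely, every control of constant modulus is optimal for an
interval of weights in some such model.

We next quantify stability. Suppose in addition that the gradients of the data are $\alpha$-H\"older, $0<\alpha\le1$,
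and that $u^*$ has a moment of order $2+\alpha$. Let $u^*$ be optimal for $\theta^*$, with nonconstant modulus,
and let $u$ be $\gamma$-optimal for $\theta$. Theorem \ref{thm:theta} gives
\[
 |\theta-\theta^*|\le C\left(\left|\E\int_0^T\left(|u(t)|^2-|u^*(t)|^2\right)dt\right|^{\alpha}
 +\gamma^{\alpha/(1+\alpha)}\right)
\]
whenever the right-hand side is small. So a single scalar observation is enough, and the dependence on it is Lipschitz
when $\alpha=1$. Neither exponent can be increased, even if the whole control is observed.
The theorem also covers random initial states and the interior case of \cite{nak}. Its qualitative part, which needs no
H\"older condition, contains both stability theorems of that paper (Remark \ref{rem:compare}).
Theorem \ref{thm:stab} is the corresponding estimate for general penalties on intervals $[0,S]$ with $S<T$.

The idea is to vary the control without changing the values it takes. We feed it a Brownian motion with a small drift, or we
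run it on a slightly wrong clock. Both devices have a history.
Adapted shifts of the noise are the basis of Bismut's approach to the Malliavin calculus \cite{bis}, and
they yield optimality conditions in Acciaio, Backhoff-Veraguas and Carmona \cite{acc}.
They also correspond to the misreports used to prove revenue equivalence in mechanism design, of which
Theorem \ref{thm:uniq} (i) is an analogue; see Milgrom and Segal \cite{mil-seg}, Pavan, Segal and Toikka \cite{pav},
and Bergemann and Strack \cite{ber-str}.
Changes of clock underlie the classical constancy of the Hamiltonian, and Backhoff-Veraguas and Beiglb\"ock
\cite[Lemma 4.1]{bac-bei} use adapted ones to obtain a first order condition in martingale transport.
Our estimate for general penalties is similar in form to the strong convexity of the Kantorovich functional due to
Delalande and M\'erigot \cite{del-mer}.
The point here is that the two variations together detect every nonconstant adapted process, with a quantitative bound
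(Lemma \ref{lem:dual}), and that their effect on the cost can be estimated uniformly (Lemma \ref{lem:exp}).

Section \ref{sec:2} sets up the problem, and Section \ref{sec:3} contains the results on uniqueness and stability.
Two estimators of $\theta$ are analyzed in Section \ref{sec:4}. Section \ref{sec:5} lists what remains open.

\section{Problem formulation}\label{sec:2}

We write $D_z\varphi$ for the gradient or Jacobian of $\varphi$ in the variable $z$, and $\|\cdot\|_r$ for the norm of
$L^r(\Omega)$. For a process $y$ on $[0,T]$ put
\[
 \|y\|_{\cS^r}=\Big\|\sup_{0\le t\le T}|y(t)|\Big\|_r,\qquad
 \|y\|_{\cH^r}=\Big\|\Big(\int_0^T|y(t)|^2dt\Big)^{1/2}\Big\|_r .
\]
For processes, ``a.e.'' refers to $dt\times d\PP$. The letter $C$ denotes constants whose value may change.

Let $W$ be an $m$-dimensional Brownian motion on a complete probability space $(\Omega,\F,\PP)$, and let
$X_0\in L^2(\Omega;\R^d)$ be independent of $W$. The augmented filtration of $X_0$ and $W$ is $\{\F(t)\}_{0\le t\le T}$.
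An $\F(0)$-measurable random variable is therefore a function of $X_0$, and it is a constant if $X_0$ is.
Fix a nonempty Borel set $U\subset\R^k$, and let $\U$ be the set of progressively measurable $U$-valued processes $u$ with
$\|u\|_{\cH^2}<\infty$. The state equation is
\begin{equation}\label{eq:state}
 dX(t)=b(t,X(t),u(t))dt+\sigma(t,X(t),u(t))dW(t),\qquad X(0)=X_0 .
\end{equation}
The following is in force throughout.

\begin{assum}\label{as:x}
The functions $b$, $\sigma$, $f$, $g$ are Borel measurable and of class $C^1$ in $x$. For some constant $C_0$,
\begin{align*}
 &|\varphi(t,0,u)|\le C_0(1+|u|), &&|D_x\varphi(t,x,u)|\le C_0, &&\varphi=b,\sigma,\\
 &|\varphi(t,0)|\le C_0, &&|D_x\varphi(t,x)|\le C_0(1+|x|), &&\varphi=f,g .
\end{align*}
\end{assum}

For $u\in\U$, equation \eqref{eq:state} then has a unique solution, $\|X\|_{\cS^2}<\infty$, and the state cost
\[
 G[u]:=\E\left[g(X(T))+\int_0^Tf(t,X(t))dt\right]
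\]
is finite. By a {\it penalty} we mean a Borel function $c:U\to[0,\infty)$.

\begin{prob1}
Find $u\in\U$ that minimizes
\[
 J_c[u]:=G[u]+\E\int_0^Tc(u(t))dt .
\]
\end{prob1}

Let $V(c)=\inf_{u\in\U}J_c[u]$. The {\it suboptimality gap} is $\Phi(c;u)=J_c[u]-V(c)$, with $\Phi(c;u)=\infty$ if
$J_c[u]=\infty$. We call $u$ optimal if $\Phi(c;u)=0$.
When $c(u)=\theta|u|^2$ with $\theta>0$, we write $\theta$ in place of $c$ in all these symbols. Thus
$J_\theta[u]=G[u]+\theta e(u)$, where
\[
 e(u):=\E\int_0^T|u(t)|^2dt
\]
is the {\it mean energy}. In the inverse problem, $b$, $\sigma$, $f$, $g$ and the law of $X_0$ are given, and $c$ or
$\theta$ is to be found from an optimal or nearly optimal control.

\section{Well-posedness}\label{sec:3}

As in \cite{nak}, the observed control is assumed to come from some penalty, so the issues are uniqueness and stability.
We begin with the obstruction.

\begin{ex}\label{ex:const}
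Let $d=1$, $X_0=0$, and $r=|u_0|$ for some $u_0\in U$. Take $b=\big||u|-r\big|$, a constant $\sigma$, $f=0$, and $g(x)=x$. Then
\[
 J_\theta[u]=\E\int_0^T\left(\big||u(t)|-r\big|+\theta|u(t)|^2\right)dt .
\]
If $2\theta r\le1$, the function $s\mapsto|s-r|+\theta s^2$ on $[0,\infty)$ is minimal at $s=r$.
Hence every $u\in\U$ with $|u|=r$ a.e.\ is optimal for all such $\theta$.
\end{ex}

Each of the next two assumptions is used only where it is mentioned.

\begin{assum}\label{as:t}
For each $u\in U$, the functions $b$, $\sigma$, $f$ are of class $C^1$ in $(t,x)$, with
$|\partial_tb|+|\partial_t\sigma|\le C_0$ and $|\partial_tf|\le C_0(1+|x|)$.
\end{assum}

\begin{assum}\label{as:u}
For each $t$, the functions $b$, $\sigma$ are of class $C^1$ in $(x,u)\in\R^d\times\mathrm{int}(U)$, with
$|D_ub|+|D_u\sigma|\le C_0$.
\end{assum}

Assumption \ref{as:t} is automatic when the data do not depend on $t$.
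To obtain rates, let $\alpha\in(0,1]$ and let $z$ stand for $x$, $(t,x)$, or $(x,u)$.
We say that {\it the data are $C^{1,\alpha}$ in $z$} if $D_zb$, $D_z\sigma$, $D_zf$, $D_zg$ are $\alpha$-H\"older in $z$
with constant $C_0$, for every value of the remaining variables. For $z=(x,u)$ this is required on
$\R^d\times\mathrm{int}(U)$.

Fix $u\in\U$ with state $X$. A {\it variation} of $u$ is a triple $(\xi,a,v)$ in which two entries are zero and the
remaining one is of the following form.
\begin{itemize}
\item {\it Noise variation.} $\xi=F(X_0,W(t_1),\ldots,W(t_n))$ with $\E[\xi|\F(0)]=0$.
Here $F$ is Borel, $|F|\le1$, and $F$ is $C^2$ in its last $n$ arguments with bounded first and second derivatives.
\item {\it Clock variation}, allowed under Assumption \ref{as:t}.
$a=\sum_{i=0}^{n-1}a_i1_{(s_i,s_{i+1}]}$ for a deterministic partition $0=s_0<\cdots<s_n=T$.
Here $a_i$ is $\F(s_i)$-measurable, $|a_i|\le1$, and $\int_0^Ta\,dt=0$.
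\item {\it Interior variation}, allowed under Assumption \ref{as:u}.
$v$ is progressively measurable and $|v|\le1$. Wherever $v\ne0$, we have $u+\varepsilon v\in\mathrm{int}(U)$ for all
$|\varepsilon|\le1$.
\end{itemize}
The {\it variables} of these variations are $z=x$, $z=(t,x)$, and $z=(x,u)$, respectively. Put
\[
 M(t)=\E[\xi|\F(t)]=\int_0^t\eta(s)^{\mathsf T}dW(s),\qquad A(t)=\int_0^ta(s)ds .
\]
Explicitly, $M(t)$ is the value at $(x,w)=(X_0,W)$ of
\[
 \E\, F\big(x,\{w(t_i\wedge t)+W(t_i)-W(t_i\wedge t)\}_{i=1}^n\big),
\]
and $\eta(t)$ is given by the same expression with $\sum_{i:t_i>t}D_iF$ in place of $F$, where $D_i$ is the gradient in the
argument $W(t_i)$. Consequently, for $|\varepsilon|\le1/2$, the process
\[
 h^\varepsilon(t):=\frac{\varepsilon\eta(t)}{1+\varepsilon M(t)}=\mathbf h^\varepsilon(t,X_0,W)
\]
is a bounded nonanticipative functional that is Lipschitz in the path for the uniform norm.
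Note also that $t\mapsto t+\varepsilon A(t)$ is an increasing bijection of $[0,T]$.
Let $Y^\varepsilon$ be the solution of the Lipschitz equation
\begin{equation}\label{eq:Y}
 dY^\varepsilon=(1+\varepsilon a)b(\Xi^\varepsilon)dt+\sqrt{1+\varepsilon a}\,\sigma(\Xi^\varepsilon)dW
 -\sigma(\Xi^\varepsilon)h^\varepsilon dt,\qquad Y^\varepsilon(0)=X_0,
\end{equation}
where $\Xi^\varepsilon(t)=(t+\varepsilon A(t),Y^\varepsilon(t),u(t)+\varepsilon v(t))$.
Regarding $f$ as a function of $(t,x,u)$, set
\[
 \Gamma^\varepsilon=g(Y^\varepsilon(T))+\int_0^T(1+\varepsilon a)f(\Xi^\varepsilon)dt .
\]
We drop the superscript when $\varepsilon=0$, so that $\Xi(t)=(t,X(t),u(t))$.
The first lemma shows that these objects describe admissible controls on the original probability space.

\begin{lem}\label{lem:real}
For every variation and $|\varepsilon|\le1/2$ there is $u^\varepsilon\in\U$ such that
$G[u^\varepsilon]=\E[(1+\varepsilon\xi)\Gamma^\varepsilon]$ and, for all penalties $c$,
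\begin{equation}\label{eq:pen}
 \E\int_0^Tc(u^\varepsilon)dt=\E\int_0^T(1+\varepsilon\xi+\varepsilon a)\,c(u+\varepsilon v)dt .
\end{equation}
\end{lem}

\begin{proof}
For an interior variation take $u^\varepsilon=u+\varepsilon v$. In the other cases, choose a $U$-valued Borel functional
with $\mathbf u(t,x,w)=\mathbf u(t,x,w(\cdot\wedge t))$ and $u(t)=\mathbf u(t,X_0,W)$ a.e.
Square integrability of the controls constructed below follows from \eqref{eq:pen} with $c=|\cdot|^2$.
We denote the state of $u^\varepsilon$ by $X^\varepsilon$.

Step (i). Consider a noise variation. The equation
\[
 dB=\mathbf h^\varepsilon(t,X_0,B)dt+dW,\qquad B(0)=0,
\]
has a pathwise unique strong solution. Put $u^\varepsilon(t)=\mathbf u(t,X_0,B)$.
The probability measure $d\mathbb Q^\varepsilon=(1+\varepsilon\xi)d\PP$ agrees with $\PP$ on $\F(0)$.
By Girsanov's theorem, $W^\varepsilon=W-\int_0^\cdot h^\varepsilon dt$ is a $\mathbb Q^\varepsilon$-Brownian motion, and
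$W$ solves the equation above with $W^\varepsilon$ as the driving noise.
Hence the $\PP$-law of $(X_0,B,W)$ is the $\mathbb Q^\varepsilon$-law of $(X_0,W,W^\varepsilon)$.
Now \eqref{eq:Y} is the state equation with control $u$ and noise $W^\varepsilon$.
So the $\PP$-law of $(u^\varepsilon,X^\varepsilon)$ is the $\mathbb Q^\varepsilon$-law of $(u,Y^\varepsilon)$, which gives
both identities.

Step (ii). Consider a clock variation, and write $a_i=\mathbf a_i(X_0,W(\cdot\wedge s_i))$ with $\mathbf a_i$ Borel and
$|\mathbf a_i|\le1$. Starting from $\tau(0)=0$ and $B(0)=0$, define recursively, for $s\in[s_i,s_{i+1}]$,
\begin{gather*}
 \lambda_i=1+\varepsilon\mathbf a_i(X_0,B(\cdot\wedge s_i)),\qquad \tau(s)=\tau(s_i)+\lambda_i(s-s_i),\\
 B(s)=B(s_i)+\lambda_i^{-1/2}\big(W(\tau(s))-W(\tau(s_i))\big).
\end{gather*}
Suppose that on $[0,s_i]$ the $\tau(s)$ are stopping times and $B$ is an $\{\F(\tau(s))\}$-Brownian motion.
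Then $\tau(s_{i+1})$ has the law of $s_{i+1}+\varepsilon A(s_{i+1})$, so it does not exceed $T$.
Since $\lambda_i$ is $\F(\tau(s_i))$-measurable, $\tau(s)$ is a stopping time for $s\le s_{i+1}$.
The strong Markov property and scaling show that $B$ is a Brownian motion up to $s_{i+1}$.
This completes the induction and also shows that $\tau(T)=T$.

The process $t\mapsto(\tau^{-1}(t),B(\cdot\wedge\tau^{-1}(t)))$ is continuous and $\{\F(t)\}$-adapted. Therefore
$u^\varepsilon(t):=\mathbf u(\tau^{-1}(t),X_0,B)$ is progressively measurable.
By the time change formula for stochastic integrals \cite[Chapter V, \S1]{rev-yor}, the process
$\hat X(s)=X^\varepsilon(\tau(s))$ satisfies
\[
 d\hat X=\tau'\,b(\tau,\hat X,\mathbf u(s,X_0,B))ds+\sqrt{\tau'}\,\sigma(\tau,\hat X,\mathbf u(s,X_0,B))dB .
\]
This is \eqref{eq:Y} with $B$ in place of $W$. Thus $(X_0,B,\hat X)$ and $(X_0,W,Y^\varepsilon)$ have the same law,
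and the substitution $t=\tau(s)$ in the cost integrals gives both identities.
\end{proof}

Next we differentiate in $\varepsilon$. Let $\dot Y$ solve the linear equation
\begin{equation}\label{eq:lin}
 d\dot Y=\big\{ab(\Xi)+Db(\Xi)\dot\Xi-\sigma(\Xi)\eta\big\}dt
 +\big\{\tfrac12a\sigma(\Xi)+D\sigma(\Xi)\dot\Xi\big\}dW,\qquad\dot Y(0)=0 .
\end{equation}
Here $\dot\Xi=(A,\dot Y,v)$ and $D\varphi\,\dot\Xi=\partial_t\varphi\,A+D_x\varphi\,\dot Y+D_u\varphi\,v$.
The first and last terms are omitted where $A$ or $v$, respectively, is zero. Put
\begin{equation}\label{eq:dot}
 \dot\Gamma=D_xg(X(T))\dot Y(T)+\int_0^T\big\{af(\Xi)+Df(\Xi)\dot\Xi\big\}dt,\qquad
 \dot G=\E[\xi\Gamma+\dot\Gamma].
\end{equation}

\begin{lem}\label{lem:exp}
\begin{enumerate}[\rm (i)]
\item For every variation, $G[u^\varepsilon]=G[u]+\varepsilon\dot G+o(\varepsilon)$ as $\varepsilon\to0$.
\item Suppose that the data are $C^{1,\alpha}$ in the variables of the variation, and that
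$\|X_0\|_{2+\alpha}+\|u\|_{\cH^{2+\alpha}}\le K$. Then
\[
 \big|G[u^\varepsilon]-G[u]-\varepsilon\dot G\big|\le C|\varepsilon|^{1+\alpha},\qquad|\varepsilon|\le1/2,
\]
where $C$ depends only on $C_0$, $T$, $\alpha$, $K$ and the dimensions.
\end{enumerate}
\end{lem}

\begin{proof}
In case (i) put $p=q=2$. In case (ii) put $p=2+\alpha$ and $q=p/(1+\alpha)$. In both cases $1/p+1/q=1$ and $q\le p$.
Call a quantity {\it negligible} if it is $o(\varepsilon)$ in case (i), and at most $C|\varepsilon|^{1+\alpha}$ in case (ii).
No constant below depends on the variation.

Step (i). We record two estimates, for $r\in\{p,q\}$. The first is
\begin{equation}\label{eq:bmo}
 \Big\|\int_0^T|y||\eta|dt\Big\|_r\le C\|y\|_{\cH^r}
\end{equation}
for progressively measurable $y$. This is a standard property of BMO martingales, and here it has a short proof.
Let $\tilde y=|y|\eta/|\eta|$, with $\tilde y=0$ where $\eta=0$. With $W^{1/2}$ and $\mathbb Q^{1/2}$ as in the previous proof,
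\[
 \frac13\int_0^T|y||\eta|dt\le\int_0^T\frac{|y||\eta|}{2+M}dt
 =\int_0^T\tilde y^{\mathsf T}dW-\int_0^T\tilde y^{\mathsf T}dW^{1/2}.
\]
Since $1/2\le d\mathbb Q^{1/2}/d\PP\le3/2$, the Burkholder--Davis--Gundy (BDG) inequality under $\PP$ and under
$\mathbb Q^{1/2}$ gives \eqref{eq:bmo}.

The second is a form of Gronwall's lemma. If $\|y\|_{\cS^r}<\infty$, then
\begin{equation}\label{eq:gron}
 \|y1_{[0,t]}\|_{\cS^r}\le\delta+C_1\|y1_{[0,t]}\|_{\cH^r}\ \text{ for all }t
 \quad\Longrightarrow\quad\|y\|_{\cS^r}\le C\delta,
\end{equation}
with $C$ depending on $C_1$ and $T$. To see this, use
$\|y1_{[0,t+h]}\|_{\cH^r}\le\sqrt T\|y1_{[0,t]}\|_{\cS^r}+\sqrt h\|y1_{[0,t+h]}\|_{\cS^r}$
and iterate over steps of length $h=(2C_1)^{-2}$.

The usual moment bounds give $\|X\|_{\cS^p}+\|b(\Xi)\|_{\cH^p}+\|\sigma(\Xi)\|_{\cH^p}\le C$.
As $\eta$ is bounded, they also show that $\dot Y$ and $Y^\varepsilon$ have finite $\cS^p$-norms.
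Applying BDG, \eqref{eq:bmo} and \eqref{eq:gron} to \eqref{eq:lin}, we get $\|\dot Y\|_{\cS^p}\le C$. Hence
\[
 \zeta:=1+\sup_t|X(t)|+\sup_t|\dot\Xi(t)|\quad\text{satisfies}\quad\|\zeta\|_p\le C .
\]

Step (ii). Let $\tilde\Xi=\Xi+\varepsilon\dot\Xi$ and $R=Y^\varepsilon-X-\varepsilon\dot Y$, and put
\[
 r_\varphi=\varphi(\tilde\Xi)-\varphi(\Xi)-\varepsilon D\varphi(\Xi)\dot\Xi,\qquad
 \Delta\varphi=\varphi(\Xi^\varepsilon)-\varphi(\tilde\Xi).
\]
Let $\varphi=b$ or $\sigma$. The points $\Xi^\varepsilon$ and $\tilde\Xi$ differ only in the state component, so
$|\Delta\varphi|\le C|R|$. Further, $|r_\varphi|+|\varphi(\tilde\Xi)-\varphi(\Xi)|\le C|\varepsilon|\zeta$, and
$r_\varphi/\varepsilon\to0$ pointwise. In case (ii) we also have $|r_\varphi|\le C(|\varepsilon|\zeta)^{1+\alpha}$.
Thus $\|r_\varphi\|_{\cH^q}$ is negligible: by dominated convergence in case (i), and because $q(1+\alpha)=p$ in case (ii).

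Subtracting \eqref{eq:state} and $\varepsilon$ times \eqref{eq:lin} from \eqref{eq:Y}, we obtain
\[
 dR=\{(1+\varepsilon a)\Delta b+\delta_1\}dt+\{\sqrt{1+\varepsilon a}\,\Delta\sigma+\delta_2\}dW
 -\{\Delta\sigma\,h^\varepsilon+\delta_3\eta\}dt,
\]
where
\begin{align*}
 \delta_1&=r_b+\varepsilon a\big(b(\tilde\Xi)-b(\Xi)\big),\\
 \delta_2&=r_\sigma+\big(\sqrt{1+\varepsilon a}-1\big)\big(\sigma(\tilde\Xi)-\sigma(\Xi)\big)
   +\big(\sqrt{1+\varepsilon a}-1-\tfrac12\varepsilon a\big)\sigma(\Xi),\\
 \delta_3&=\frac{\varepsilon}{1+\varepsilon M}\big(\sigma(\tilde\Xi)-\sigma(\Xi)-\varepsilon M\sigma(\Xi)\big).
\end{align*}
Each $|\delta_j|$ is at most $|r_b|+|r_\sigma|+C\varepsilon^2(\zeta+|\sigma(\Xi)|)$, and $|h^\varepsilon|\le|\eta|$.
By BDG, \eqref{eq:bmo} and \eqref{eq:gron}, we have $\|R\|_{\cS^r}\le C\sum_j\|\delta_j\|_{\cH^r}$ for $r=p,q$.
Therefore $\|R\|_{\cS^p}\le C$, and $\|R\|_{\cS^q}$ is negligible.

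Step (iii). Define $r_g$ and $\Delta g$ in the same way at time $T$. Then
\[
 \Gamma^\varepsilon-\Gamma-\varepsilon\dot\Gamma=\Delta g+r_g
 +\int_0^T\Big\{(1+\varepsilon a)\Delta f+r_f+\varepsilon a\big(f(\tilde\Xi)-f(\Xi)\big)\Big\}dt .
\]
The terms $\Delta g$ and $\Delta f$ are bounded by $C(\zeta+\sup|R|)\sup|R|$, whose expectation is negligible by
H\"older's inequality. The terms $r_g$ and $r_f$ are pointwise $o(\varepsilon)$ and bounded by $C|\varepsilon|\zeta^2$.
In case (ii) they are bounded by $C(|\varepsilon|\zeta)^{1+\alpha}$. The last term is bounded by $C\varepsilon^2\zeta^2$.
So $\E|\Gamma^\varepsilon-\Gamma-\varepsilon\dot\Gamma|$ is negligible.
Since $G[u^\varepsilon]=\E[(1+\varepsilon\xi)\Gamma^\varepsilon]$, $|\xi|\le1$ and $|\dot\Gamma|\le C\zeta^2$, the lemma follows.
\end{proof}

For a progressively measurable real process $y$ with $\E\int_0^T|y|dt<\infty$, put
\begin{gather*}
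 \bar y=\frac1T\,\E\left[\left.\int_0^Ty\,dt\,\right|\F(0)\right],\\
 \Lambda_1(y)=\sup_\xi\left|\E\int_0^T\xi y\,dt\right|,\qquad
 \Lambda_2(y)=\sup_a\left|\E\int_0^Tay\,dt\right| .
\end{gather*}
The suprema run over all $\xi$ and $a$ of the form specified for noise and clock variations.

\begin{lem}\label{lem:dual}
Let $0<S<T$ and $L_S=1+\log(T/(T-S))$. Then
\begin{align}
 \E\left|\int_0^T(y-\bar y)dt\right|&\le2\Lambda_1(y),\label{eq:d1}\\
 \E\int_0^S|y-\bar y|dt&\le L_S\big(4\Lambda_1(y)+8\Lambda_2(y)\big).\label{eq:d2}
\end{align}
\end{lem}

\begin{proof}
Step (i). The sign of $\int_0^T(y-\bar y)dt$ is an almost sure limit of variables $\chi_n$, each a smooth compactly
supported function, bounded by one, of $X_0$ and finitely many values of $W$.
Then $\xi_n=(\chi_n-\E[\chi_n|\F(0)])/2$ is a noise variation, and
\[
 \E\left[\chi_n\int_0^T(y-\bar y)dt\right]=2\,\E\int_0^T\xi_ny\,dt\le2\Lambda_1(y).
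\]
Letting $n\to\infty$ gives \eqref{eq:d1}.

Step (ii). We claim that every bounded progressively measurable $a$ with $\int_0^Ta\,dt=0$ satisfies
\begin{equation}\label{eq:d3}
 \left|\E\int_0^Tay\,dt\right|\le2\|a\|_\infty\Lambda_2(y).
\end{equation}
Assume that $|a|\le1$. For $n\ge3$ let $s_i=iT/n$, and let $\hat a_i$ be the average of $a$ over $I_i=(s_i,s_{i+1}]$.
Define $a^n$ to be $0$ on $I_0$, $\hat a_{i-1}$ on $I_i$ for $1\le i\le n-2$, and $\hat a_{n-2}+\hat a_{n-1}$ on $I_{n-1}$.
The variable $\hat a_{n-1}=-\sum_{i<n-1}\hat a_i$ is $\F(s_{n-1})$-measurable, so $a^n/2$ is admissible in the definition
of $\Lambda_2$. Moreover $a^n\to a$ in $L^2(0,T)$ almost surely. Dominated convergence gives \eqref{eq:d3}.

Step (iii). Let $\phi=\mathrm{sgn}(y-\bar y)1_{[0,S]}$. We split $\phi$ into a martingale, an $\F(0)$-measurable variable,
and a process with zero time integral. Taking continuous versions, put
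\[
 \psi(t)=\E\left[\left.\int_t^T\phi\,ds\,\right|\F(t)\right],\quad
 \mu(t)=\int_0^t\phi\,ds+\psi(t),\quad Z(t)=\int_0^{t\wedge S}\frac{d\mu(s)}{T-s}.
\]
Both $\mu$ and $Z$ are martingales. For $t\le S$, integration by parts gives
\[
 Z(t)=\int_0^t\frac{\phi(s)}{T-s}ds+\frac{\psi(t)}{T-t}-\frac{\psi(0)}T-\int_0^t\frac{\psi(s)}{(T-s)^2}ds .
\]
As $|\psi(t)|\le T-t$, it follows that $|Z|\le2L_S$. Another integration by parts gives
\[
 \int_0^TZ\,dt=\int_0^T(T-s)dZ(s)=\mu(S)-\mu(0)=\int_0^T\phi\,dt-\psi(0).
\]
Hence $a:=\phi-Z-\psi(0)/T$ satisfies $\int_0^Ta\,dt=0$ and $|a|\le4L_S$.

Multiply $\phi=Z+a+\psi(0)/T$ by $y-\bar y$ and integrate. The last term contributes nothing, by the definition of $\bar y$.
Using the martingale property of $Z$ and $\int_0^Ta\bar y\,dt=0$, we find
\[
 \E\int_0^S|y-\bar y|dt=\E\left[Z(T)\int_0^T(y-\bar y)dt\right]+\E\int_0^Tay\,dt .
\]
Now \eqref{eq:d2} follows from \eqref{eq:d1} and \eqref{eq:d3}.
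\end{proof}

We can now prove uniqueness.

\begin{thm}\label{thm:uniq}
Let Assumption $\ref{as:x}$ hold, and let $u^*\in\U$ be optimal for $(\mathcal C_{c_1})$ and $(\mathcal C_{c_2})$, where
$c_1$ and $c_2$ are penalties. Put $y(t)=c_1(u^*(t))-c_2(u^*(t))$.
\begin{enumerate}[\rm (i)]
\item The random variable $\int_0^Ty\,dt$ is $\F(0)$-measurable.
\item If Assumption $\ref{as:t}$ also holds, then $y=\bar y$ a.e. If moreover $X_0$ is constant, $y$ is a.e.\ equal to a constant.
\end{enumerate}
\end{thm}

\begin{proof}
For a noise or clock variation of $u^*$, Lemmas \ref{lem:real} and \ref{lem:exp} give
\[
 0\le J_{c_i}[u^\varepsilon]-J_{c_i}[u^*]
 =\varepsilon\left(\dot G+\E\int_0^T(\xi+a)c_i(u^*)dt\right)+o(\varepsilon),\qquad i=1,2 .
\]
Since $\varepsilon$ can have either sign, the bracket vanishes for both $i$. The number $\dot G$ does not depend on $i$, so
$\E\int_0^T(\xi+a)y\,dt=0$. Thus $\Lambda_1(y)=0$, and $\Lambda_2(y)=0$ under Assumption \ref{as:t}.
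Apply Lemma \ref{lem:dual}, in which $S<T$ is arbitrary.
\end{proof}

For constant $X_0$, the two ambiguities left by (ii) are unavoidable: optimality is preserved when a constant is added to the
penalty, and when the penalty is increased on a set that $u^*$ does not visit.
In the same setting, (ii) shows that the symmetric matrix $Q$ in a penalty $u^{\mathsf T}Qu$ is unique unless
$u^{*\mathsf T}Q'u^*$ is a.e.\ constant for some symmetric $Q'\ne0$.

The quantitative version does not require the control to be optimal for either penalty.

\begin{thm}\label{thm:stab}
Let Assumption $\ref{as:x}$ hold, let $\alpha\in(0,1]$, and let $u\in\U$ satisfy
$\|X_0\|_{2+\alpha}+\|u\|_{\cH^{2+\alpha}}\le K$. Let $c_1$, $c_2$ be penalties with
$\gamma:=\Phi(c_1;u)+\Phi(c_2;u)<\infty$, and put $y=c_1(u)-c_2(u)$.
\begin{enumerate}[\rm (i)]
\item If the data are $C^{1,\alpha}$ in $x$, then
\[
 \E\left|\int_0^T(y-\bar y)dt\right|\le C\big(\gamma^{\alpha/(1+\alpha)}+\gamma\big).
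\]
\item If Assumption $\ref{as:t}$ holds and the data are $C^{1,\alpha}$ in $(t,x)$, then for $0<S<T$,
\[
 \E\int_0^S|y-\bar y|dt\le C\left(1+\log\frac T{T-S}\right)\big(\gamma^{\alpha/(1+\alpha)}+\gamma\big).
\]
\end{enumerate}
The constant $C$ depends only on $C_0$, $T$, $\alpha$, $K$ and the dimensions.
\end{thm}

\begin{proof}
Take a noise variation or, in case (ii), a noise or clock variation. Compare $u$ with $u^{-\varepsilon}$ in the first problem
and with $u^\varepsilon$ in the second. The terms containing $\dot G$ cancel, and Lemmas \ref{lem:real} and \ref{lem:exp} give
\begin{align*}
 \gamma&\ge J_{c_1}[u]-J_{c_1}[u^{-\varepsilon}]+J_{c_2}[u]-J_{c_2}[u^\varepsilon]\\
 &\ge\varepsilon\,\E\int_0^T(\xi+a)y\,dt-C|\varepsilon|^{1+\alpha},\qquad|\varepsilon|\le1/2 .
\end{align*}
Hence $|\E\int_0^T(\xi+a)y\,dt|\le\gamma/\lambda+C\lambda^\alpha$ for all $\lambda\in(0,1/2]$, uniformly in the variation.
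Choose $\lambda=\min\{1/2,\gamma^{1/(1+\alpha)}\}$, or let $\lambda\to0$ if $\gamma=0$, and apply Lemma \ref{lem:dual}.
\end{proof}

It follows that it is enough to observe how often each control value is used.
Define the occupation measure of $u$ by $\nu_u(E)=T^{-1}\E\int_0^T1_E(u(t))dt$, and let $\mathcal W_1$ denote the
Wasserstein distance of order one.

\begin{cor}\label{cor:occ}
Let Assumptions $\ref{as:x}$ and $\ref{as:t}$ hold, let $X_0$ be constant, and let the data be $C^{1,\alpha}$ in $(t,x)$.
Let $u_i$ be optimal for $(\mathcal C_{c_i})$, $i=1,2$, with $|X_0|+\|u_1\|_{\cH^{2+\alpha}}\le K$.
Suppose that $c_1-c_2$ is bounded by $K$ and $K$-Lipschitz, and that
$\mathcal W_1(\nu_{u_1},\nu_{u_2})\le\delta$ for some $\delta\in(0,1/2]$. Then
\[
 \inf_{\kappa\in\R}\int_U|c_1-c_2-\kappa|\,d\nu_{u_1}\le C\delta^{\alpha/(1+\alpha)}\log(1/\delta),
\]
where $C$ depends on the same quantities as in Theorem $\ref{thm:stab}$.
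\end{cor}

\begin{proof}
Since $J_{c_1}[u_1]\le J_{c_1}[u_2]$,
\[
 \Phi(c_2;u_1)=J_{c_2}[u_1]-J_{c_2}[u_2]\le T\int_U(c_2-c_1)\,d(\nu_{u_1}-\nu_{u_2})\le TK\delta .
\]
Apply Theorem \ref{thm:stab} (ii) to $u_1$ with $T-S=T\delta^{\alpha/(1+\alpha)}$, and use $|y-\bar y|\le2K$ on $[S,T]$.
\end{proof}

For the quadratic penalty the observation reduces to one number and the exponent improves. This is our main result on $\theta$.

\begin{thm}\label{thm:theta}
Let Assumption $\ref{as:x}$ hold, and let $u^*\in\U$ be optimal for $(\mathcal C_{\theta^*})$, $\theta^*>0$.
Suppose that at least one of the following holds.
\begin{enumerate}[\rm (a)]
\item $\int_0^T|u^*(t)|^2dt$ is not $\F(0)$-measurable.
\item Assumption $\ref{as:t}$ holds, and $|u^*|$ is not a.e.\ equal to an $\F(0)$-measurable random variable.
\item Assumption $\ref{as:u}$ holds, and $u^*\in\mathrm{int}(U)\setminus\{0\}$ on a set of positive $dt\times d\PP$-measure.
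\end{enumerate}
Then there are $s_0>0$ and a nondecreasing function $\rho$ on $[0,s_0]$, with $\rho(0)=\rho(0+)=0$, that have the following
property. For all $\theta>0$ and $u\in\U$ such that
\[
 s:=|e(u)-e(u^*)|+\Phi(\theta;u)^{1/2}\le s_0,
\]
we have $|\theta-\theta^*|\le\rho(s)$. In particular, $\theta^*$ is the only weight that has an optimal control with mean
energy $e(u^*)$.

Suppose in addition that $\|X_0\|_{2+\alpha}+\|u^*\|_{\cH^{2+\alpha}}<\infty$, and that the data are $C^{1,\alpha}$ in
$x$, $(t,x)$, or $(x,u)$ in case {\rm (a)}, {\rm (b)}, or {\rm (c)}, respectively. Then, for the same $\theta$ and $u$,
\begin{equation}\label{eq:main}
 |\theta-\theta^*|\le C\left(|e(u)-e(u^*)|^\alpha+\Phi(\theta;u)^{\alpha/(1+\alpha)}\right),
\end{equation}
where $C$ does not depend on $\theta$ or $u$.
\end{thm}

\begin{proof}
Step (i). Write $e^*=e(u^*)$. By \eqref{eq:pen}, every variation of $u^*$ satisfies
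\begin{equation}\label{eq:kappa}
 |e(u^\varepsilon)-e^*-\kappa\varepsilon|\le T\varepsilon^2,\qquad
 \kappa:=\E\int_0^T\left\{(\xi+a)|u^*|^2+2v^{\mathsf T}u^*\right\}dt .
\end{equation}
We show that $\kappa\ne0$ for some variation. In case (a), \eqref{eq:d1} with $y=|u^*|^2$ provides a noise variation.
In case (b), \eqref{eq:d2} with $S$ close to $T$ provides a noise or clock variation.
In case (c), take $v=\delta u^*/|u^*|$ where $u^*\ne0$ and $\mathrm{dist}(u^*,\R^k\setminus U)>\delta$, and $v=0$ elsewhere,
with $\delta\in(0,1]$ small. Fix such a variation. After changing its sign if necessary, we have $\kappa>0$.

The function $r(\varepsilon)=J_{\theta^*}[u^\varepsilon]-V(\theta^*)$ is nonnegative. By Lemma \ref{lem:exp} it equals
$\varepsilon(\dot G+\theta^*\kappa)+o(\varepsilon)$. Therefore
\begin{equation}\label{eq:foc}
 \dot G+\theta^*\kappa=0,
\end{equation}
and $\bar r(\lambda):=\sup_{0<|\varepsilon|\le\lambda}r(\varepsilon)/|\varepsilon|$ tends to $\bar r(0):=0$ as $\lambda\to0$.
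Under the additional hypotheses, $\bar r(\lambda)\le C\lambda^\alpha$.

Step (ii). We prove the estimates for any numbers $\theta>0$, $e\in\R$ and $\gamma\ge0$ such that
\begin{equation}\label{eq:super}
 V(\theta)\ge V(\theta^*)+(\theta-\theta^*)e-\gamma ,
\end{equation}
with $e$ and $\gamma$ in place of $e(u)$ and $\Phi(\theta;u)$. This suffices, because
\[
 V(\theta)+\Phi(\theta;u)=J_{\theta^*}[u]+(\theta-\theta^*)e(u)\ge V(\theta^*)+(\theta-\theta^*)e(u).
\]
Testing $(\mathcal C_\theta)$ with $u^\varepsilon$ gives
$V(\theta)\le V(\theta^*)+r(\varepsilon)+(\theta-\theta^*)e(u^\varepsilon)$. Together with \eqref{eq:super}, this yields
\[
 (\theta-\theta^*)\big(e-e(u^\varepsilon)\big)\le\gamma+r(\varepsilon).
\]
Let $\lambda>0$ satisfy $4|e-e^*|/\kappa\le\lambda\le\min\{1/2,\kappa/(4T)\}$, and take
$\varepsilon=-\lambda\,\mathrm{sgn}(\theta-\theta^*)$. By \eqref{eq:kappa}, the left-hand side is at least
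\[
 |\theta-\theta^*|\big(\kappa\lambda-|e-e^*|-T\lambda^2\big)\ge|\theta-\theta^*|\,\kappa\lambda/2 .
\]
Hence
\begin{equation}\label{eq:key}
 |\theta-\theta^*|\le\frac2\kappa\left(\frac\gamma\lambda+\bar r(\lambda)\right).
\end{equation}

Put $s=|e-e^*|+\gamma^{1/2}$. If $s=0$, letting $\lambda\to0$ gives $\theta=\theta^*$.
If $0<s\le s_0$ and $s_0\le1$ is small enough, we may take $\lambda=4|e-e^*|/\kappa+\gamma^{1/2}$.
This proves the first assertion with $\rho(s)=(2/\kappa)\{s+\bar r((1+4/\kappa)s)\}$.
The choice $\lambda=4|e-e^*|/\kappa+\gamma^{1/(1+\alpha)}$ is no larger, so it is also allowed, and it turns
\eqref{eq:key} into \eqref{eq:main}.
\end{proof}

\begin{rem}\label{rem:compare}
The hypotheses of each of the two stability theorems in \cite{nak}, the general one and the linear quadratic one, imply
Assumption \ref{as:x} and condition (c). Since $u_n\to u^*$ in $\cH^2$ implies $e(u_n)\to e(u^*)$, both theorems follow from
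the first part of Theorem \ref{thm:theta}. The interior condition that \cite{nak} imposes on the $u_n$ is not needed.
The linear quadratic uniqueness theorem follows too, applied to the continuous version of $u^*$.

The general uniqueness theorem of \cite{nak} follows from case (c) with two adjustments.
First, its interior condition at a single time has to be read in the sense of (c), because a control can be changed at one time
without changing its cost. Second, we add Assumption \ref{as:u}. The proof in \cite{nak} differentiates in $u$, and some
hypothesis of this kind is necessary, as Example \ref{ex:const} with $U=[0,2]$ and $r=1$ shows.

Cases (a) and (b) have no counterpart in \cite{nak}. For instance, let $U=\{0,1\}$, let $X_0$ be constant, and let the data be
independent of $t$. Then (b) holds unless $u^*=0$ a.e.\ or $u^*=1$ a.e.
\end{rem}

The next example shows that the exponents are sharp, and that $C^1$ cannot be replaced by Lipschitz.

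\begin{ex}\label{ex:sharp}
Let $d=2$, $m=1$, $U=[0,4]$, $X_0=0$, $f=0$, $g(x)=x_2$, and $\psi(x)=2+\sin x$. For $\alpha\in(0,1]$ consider
\[
 dX_1=dW,\qquad dX_2=\left(|u-\psi(X_1)|^{1+\alpha}-u^2\right)dt .
\]
Assumptions \ref{as:x}, \ref{as:t} and \ref{as:u} hold, the data are $C^{1,\alpha}$ in each of the three senses, and
\[
 J_{1+\delta}[u]=\E\int_0^T\left(|u-\psi(W)|^{1+\alpha}+\delta u^2\right)dt .
\]
For $\theta^*=1$ the optimal control is $u^*=\psi(W)$, which satisfies (a), (b) and (c).
For $\delta>0$, pointwise minimization gives an optimal control $u_\delta\in(0,u^*)$ with
$(1+\alpha)(u^*-u_\delta)^\alpha=2\delta u_\delta\le6\delta$. Hence
\begin{gather*}
 |u_\delta-u^*|\le(6\delta)^{1/\alpha},\qquad|e(u_\delta)-e(u^*)|\le C\delta^{1/\alpha},\\
 \Phi(1+\delta;u^*)\le\delta\big(e(u^*)-e(u_\delta)\big)\le C\delta^{(1+\alpha)/\alpha}.
\end{gather*}
Let $\delta\to0$. Taking $u=u_\delta$ shows that the exponent $\alpha$ in \eqref{eq:main} cannot be increased, even if the
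difference of energies is replaced by the uniform distance of the controls.
Taking $u=u^*$ shows the same for the exponent $\alpha/(1+\alpha)$. This exponent is also sharp in both parts of
Theorem \ref{thm:stab}, whose left-hand sides are here positive multiples of $\delta$.

Now put $\alpha=0$, so that the data are only Lipschitz. Then $u^*=\psi(W)$ is optimal for every $\theta\in[1,7/6]$.
If we also replace $\psi(X_1)$ by $\psi(t)$, the data are smooth in $x$ and Lipschitz in $t$, and the nonconstant control
$\psi(t)$ is optimal for the same weights. So uniqueness fails if the differentiability in Assumption \ref{as:x} or
Assumption \ref{as:t} is weakened to Lipschitz continuity.
\end{ex}

\section{Numerical method}\label{sec:4}

Suppose that we observe $N$ independent copies $(u^{(j)},X^{(j)})$ of the optimal pair $(u^*,X^*)$ on $[0,T]$.
We analyze the sampling error only, not the error due to time discretization.

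The method of \cite{nak} looks for a root of an empirical version of $\theta\mapsto\Phi(\theta;u^*)$.
This function is nonnegative, so its empirical version need not have a root. We minimize it instead, as proposed in
\cite{nak-sch}. The state cost then drops out, and only
\[
 \hat e_N=\frac1N\sum_{j=1}^N\int_0^T|u^{(j)}(t)|^2dt
\]
is needed. Let $\Theta\subset(0,\infty)$ be a compact interval containing $\theta^*$.

\begin{prob2}
Find the smallest minimizer $\hat\theta_N$ of $\theta\hat e_N-V(\theta)$ over $\Theta$.
\end{prob2}

The objective is convex, lower semicontinuous, and finite at $\theta^*$, so $\hat\theta_N$ exists.
It is a monotone function of $\hat e_N$, hence measurable.

\begin{thm}\label{thm:rate}
Under the hypotheses of the first part of Theorem $\ref{thm:theta}$, $\hat\theta_N\to\theta^*$ almost surely.
If the hypotheses of \eqref{eq:main} hold and $\|u^*\|_{\cH^4}<\infty$, then
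$\|\hat\theta_N-\theta^*\|_2\le CN^{-\alpha/2}$.
\end{thm}

\begin{proof}
Comparing the objective at $\hat\theta_N$ and at $\theta^*$ gives \eqref{eq:super} with $\theta=\hat\theta_N$, $e=\hat e_N$ and
$\gamma=0$. By Step (ii) of the proof of Theorem \ref{thm:theta},
$|\hat\theta_N-\theta^*|\le\rho(|\hat e_N-e^*|)$ whenever $|\hat e_N-e^*|\le s_0$.
The first assertion now follows from the law of large numbers.
In the H\"older case the same step and the boundedness of $\Theta$ give
$|\hat\theta_N-\theta^*|\le C|\hat e_N-e^*|^\alpha$ without restriction.
Finally, $\E|\hat e_N-e^*|^{2\alpha}\le(\E|\hat e_N-e^*|^2)^\alpha\le CN^{-\alpha}$.
\end{proof}

Computing $V$ generally means solving a Hamilton--Jacobi--Bellman equation for each trial weight.
The next formula avoids this.

\begin{thm}\label{thm:formula}
Under the hypotheses of the first part of Theorem $\ref{thm:theta}$, there is a variation of $u^*$ for which the number
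$\kappa$ in \eqref{eq:kappa} is nonzero. For every such variation,
\[
 \theta^*=-\frac{\E[\xi\Gamma+\dot\Gamma]}{\kappa}.
\]
\end{thm}

\begin{proof}
Existence was shown in Step (i) of the proof of Theorem \ref{thm:theta}. The derivation of \eqref{eq:foc} given there applies
to every variation.
\end{proof}

\begin{ex}
Suppose that $\sigma$ is constant, that $b$ and $f$ do not depend on $t$, and that $t\mapsto\E|u^*(t)|^2$ is not a.e.\ constant.
Then some deterministic clock variation $a$ has $\kappa\ne0$. Since $\sigma dW=dX^*-b\,dt$, equation \eqref{eq:lin} becomes
\[
 d\dot Y=D_xb(X^*,u^*)\dot Y\,dt+\tfrac12a\big(b(X^*,u^*)dt+dX^*\big).
\]
As $a$ is a step function, this equation can be solved along each observed path, and \eqref{eq:dot} gives samples
$\dot\Gamma^{(j)}$. By Theorem \ref{thm:formula} and the law of large numbers,
\[
 -\sum_{j=1}^N\dot\Gamma^{(j)}\Big/\sum_{j=1}^N\int_0^Ta(t)|u^{(j)}(t)|^2dt\ \longrightarrow\ \theta^*
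 \quad\text{almost surely}.
\]
This estimator requires one linear equation in $\R^d$ per path. It uses neither the value function nor any knowledge of $U$.
\end{ex}

\section{Conclusion}\label{sec:5}

For a constant initial state and data satisfying Assumptions \ref{as:x} and \ref{as:t}, an optimal control determines the
penalty along its own values up to an additive constant, whatever the control set is.
The weight of a quadratic penalty is then determined by the mean energy, unless the control has constant modulus.
For $C^{1,\alpha}$ data and controls with a moment of order $2+\alpha$, the stability exponents are $\alpha$ in the energy and
$\alpha/(1+\alpha)$ in the suboptimality gap, and both are sharp.

We do not know whether the logarithm in Theorem \ref{thm:stab} (ii) is necessary, and we do not claim that the rate in
Corollary \ref{cor:occ} is optimal. The estimators of Section \ref{sec:4} have not been tested numerically here.
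The case in which $f$ or $g$ is unknown as well, raised in \cite{nak}, is not covered by our results.

\end{document}
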